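# Error Bounds for Policy Function Iteration with a Logarithmic Barrier: A Square Root Threshold in a Class of Models with Occasionally Binding Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether Policy Function Iteration keeps the speed of Newton's method when a constraint binds occasionally, and what a logarithmic barrier of weight $\mu$ changes. The models have one endogenous state, fixed bounds on the choice, finitely many shocks, and an analytic, concave, supermodular return with a dominant diagonal. The initial guess has an analytic error of size $\epsilon$.

The first theorem assumes that $n$ sufficiently unlikely optimal transitions lead to the point where the constraint begins to bind, with strict complementarity on finitely many other paths. Suppose that the guess slightly understates the marginal value at the bound, and that $\mu$, the squared mesh and the maximization error are at most $\rho^n\epsilon^2$, for a constant $\rho>0$. Then the error after $n$ iterations is still at least $\rho^n\epsilon^2$. For almost every member of an open family of linear-quadratic models, the worst-case iteration count therefore has the same order as for Value Function Iteration.

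The second theorem shows that the exact, grid-free algorithm converges quadratically when $|\epsilon|\le c\sqrt\mu$. Where the first theorem applies for every $n$, this order is sharp.

**Keywords:** policy iteration, barrier method, occasionally binding constraints, lower bounds.

**JEL Classification:** C61, C63, C65

## 1. Introduction

Policy Function Iteration (PFI) is a form of Newton's method (Puterman and Brumelle, 1979). One therefore expects an initial error $\epsilon$ to become $\epsilon^2$, then $\epsilon^4$, and so on. For concave models interpolated on a grid of mesh $h$, Santos and Rust (2004) prove convergence of order 1.5 and, under further conditions, of order 2. Their constants grow without bound as $h\to0$. Pierri, in the manuscript that motivates this paper, applies their estimate to models with inequality constraints by adding a logarithmic barrier to the return. He points out that the domain of quadratic convergence is unknown.

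In that work the barrier serves to make the maximizers interior. This paper asks whether the barrier is also responsible for the speed of the iteration, and how large its weight must be for that purpose.

The literature gives little reason to expect trouble. With finitely many states and actions, PFI is a semismooth Newton method (Gargiani et al., 2022). Bertsekas (2024) discusses the persistence of superlinear convergence for nondifferentiable Bellman operators. A recent survey describes the iteration count as empirically independent of the grid, despite the constants of Santos and Rust (Rawat, 2026).

In continuous time, Miao (2026) and Gomes et al. (2026) study Newton and policy iterations in the presence of diffusion. Cho and Kim (2026) give a mesh-dependent iteration bound without a matching lower bound. Iteration counts that grow with the grid are known in optimal stopping (Bokanowski, Maroso and Zidani, 2009; Reisinger and Witte, 2012), where the action is discrete. The present lower bound concerns strongly concave problems with a Lipschitz optimal policy and an analytic initial error. No earlier bound of this kind appears to be available.

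The paper works with one endogenous state, fixed bounds, finitely many shocks and the conditions on the return listed in Section 2.1. Theorem 3.1 applies when the point where the constraint begins to bind is reached by a suitable optimal path, called a chain, and the initial error has a specified sign. If the barrier and the numerical errors are small relative to $\epsilon^2$, the first iteration doubles the number of correct digits. Later iterations add only a bounded number of digits on average, for as many steps as the chain is long. Theorem 3.2 shows that, with exact computation, a barrier of weight $\mu\ge C\epsilon^2$ restores the doubling at every step. Proposition 3.3 verifies the hypothesis on chains for almost every model in an open linear-quadratic family.

Several tools are borrowed. The dominant diagonal condition follows Araujo and Scheinkman (1977), and the monotonicity argument follows Topkis (1978). The scale $\sqrt\mu$ is familiar from static barrier problems without strict complementarity (Wright and Orban, 2002). The jump of a minimizer under a truncated quadratic penalty appears in Blake and Zisserman (1987). Running Newton's method in spaces of holomorphic functions is classical, and Proposition 3.3 uses transversality in the style of Falconer (1988). The main new step is to show that the jump created by the constraint reproduces itself under PFI.

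Section 2 describes the model and the algorithm. The results are stated in Section 3, and their limits are discussed in Section 4. The Appendix contains the proofs.

## 2. Preliminaries

### 2.1 The Model

The endogenous state is $k\in[0,1]$, and its next value $y$ must satisfy $0\le y\le1$. The shock $z$ belongs to a finite set $Z$ and moves to $z'$ with probability $Q(z',z)$. Write $E_zV(y)=\sum_{z'}Q(z',z)V(y,z')$. The discount factor is $\beta\in(0,1)$, and $\|\cdot\|$ is the supremum norm.

**Assumption 1:** For each $z$, the return $u(k,y,z)$ is concave on $[0,1]^2$ and real analytic in a neighborhood of that square.

**Assumption 2:** There are positive constants $b,m_1,m_2$ such that
$$0<u_{12}\le b,\qquad u_{11}\le-m_1,\qquad u_{22}\le-m_2,\qquad m:=m_2+\beta m_1>(1+\beta)b .$$

For example, both assumptions hold for an analytic, strongly concave profit in $k$, less a quadratic adjustment cost $\frac b2(y-k)^2$ of any size.

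Let $\lambda\in(0,1)$ be the smaller root of $b(1+\beta\lambda^2)=m\lambda$, and put $\underline\eta=b/\lambda=m-\beta b\lambda$. For $0\le\mu\le1$, the barrier return and the Bellman equation are
$$u_\mu(k,y,z)=u(k,y,z)+\mu\ln\big(y(1-y)\big),\qquad W_\mu(k,z)=\max_y\{u_\mu(k,y,z)+\beta E_zW_\mu(y)\}.$$
The optimal policy is $g_\mu$. The case $\mu=0$ is the original constrained problem, and there the subscript is dropped.

### 2.2 Differentiability of the Value Function

Define the marginal gain, excluding the barrier term, by
$$H_\mu(k,y,z)=u_2(k,y,z)+\beta E_zW_\mu'(y).$$

**Lemma 2.1:** Under Assumptions 1 and 2, uniformly in $\mu\in[0,1]$:

a) The policy $g_\mu(\cdot,z)$ is nondecreasing and $\lambda$-Lipschitz, and $W_\mu'(k,z)=u_1(k,g_\mu(k,z),z)$. The function $H_\mu$ is Lipschitz, with slope at most $-\underline\eta$ in $y$.

b) $\|g_\mu-g\|+\|H_\mu-H\|\le C\sqrt\mu$.

### 2.3 Occasionally Binding Constraints

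The following definitions refer to the problem with $\mu=0$. The lower bound is chosen exactly when $H(k,0,z)\le0$, and the upper bound exactly when $H(k,1,z)\ge0$.

**Definition 1:** The *margin* of a state $(k,z)$ is $\min\{|H(k,0,z)|,|H(k,1,z)|\}$. Its *successors* are the states $(g(k,z),z')$ with $Q(z',z)>0$. A *path* is a finite sequence of states, each a successor of the preceding one.

A positive margin means that strict complementarity holds.

**Definition 2:** A *chain of length $n$* is a path $s_n\to s_{n-1}\to\dots\to s_0$, with $s_j=(k_j,z_j)$, such that:

i) $H(k_0,0,z_0)=0$, and $0<k_j<1$ for $j<n$;

ii) the probabilities $p_j=Q(z_{j-1},z_j)$ satisfy $\beta\lambda^2p_j\le1/8$.

Consider all paths from $s_n$ with between $0$ and $T$ transitions, other than the chain itself. The *margin of the chain at horizon $T$* is the smallest margin of their final states, capped at 1.

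Condition i) says that the economy can reach the point where the constraint begins to bind. Condition ii) is automatic if no transition probability exceeds $1/8$. A positive margin for the chain amounts to finitely many strict complementarity conditions.

### 2.4 The Algorithm

For $h>0$, let $K_h$ be a uniform grid of $[0,1]$ with mesh $h$, and let $I$ be piecewise linear interpolation. For $h=0$, let $K_0=[0,1]$ and let $I$ be the identity. In both cases the points of $K_h$ are called nodes.

Fix $\phi$, with $\phi(\cdot,z)$ real analytic near $[0,1]$ for each $z$. The simplest example is $\phi(k,z)=k$.

**Algorithm (PFI)**

I) Start from $V_0=W_\mu-\epsilon\phi$ on $K_h\times Z$.

II) Improvement: choose $\pi_j(k,z)$ to maximize $u_\mu(k,y,z)+\beta E_zIV_j(y)$, with an error in value of at most $\tau\ge0$.

III) Evaluation: let $V_{j+1}$ be the bounded solution of
$$V_{j+1}(k,z)=u_\mu(k,\pi_j(k,z),z)+\beta E_zIV_{j+1}(\pi_j(k,z)),$$
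and return to II.

A *run* is any sequence generated in this way. Runs exist whenever $h>0$ or $\tau>0$. If $h=\tau=0$, a discontinuous iterate may leave the supremum unattained.

Let $W_\mu^h$ be the fixed point of the interpolated Bellman operator. The fixed point error is $\mathrm{FPE}_j=\|W^h_\mu-V_j\|$. Finally, put
$$\nu=\mu+h^2+\tau .$$

## 3. Convergence of Policy Function Iteration with Inequality Constraints

### 3.1 The Structure of the Error

Constants $c,C$, and those implicit in $O(\cdot)$, depend only on $(u,\beta,Q,\phi)$. Define the loss from choosing $y$ as
$$\Lambda(k,y,z)=W_\mu(k,z)-u_\mu(k,y,z)-\beta E_zW_\mu(y)\ \ge\ \tfrac12\underline\eta\,(y-g_\mu(k,z))^2 .\tag{1}$$
Write
$$e_j=W_\mu-V_j,\qquad \ell_j(k,z)=\Lambda(k,\pi_j(k,z),z),\qquad f_j(y,z)=\beta E_zIe_j(y).$$
Lemma 2.1 gives $\|IW_\mu-W_\mu\|\le Ch^2$, and hence $\|W^h_\mu-W_\mu\|\le Ch^2$ on the nodes. Suppressing $z$, steps II and III become
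$$\ell_j(k)+f_j(\pi_j(k))\le\Lambda(k,y)+f_j(y)+C\nu\quad\text{for every }y,\tag{2}$$
$$e_{j+1}(k)=\ell_j(k)+f_{j+1}(\pi_j(k))+O(\nu).\tag{3}$$

The intuition for the lower bound is as follows. A guess that understates the marginal value keeps the choice at the bound on an interval, of length about $\epsilon$, where it should be interior. The resulting loss has a kink, which makes the next policy jump. Evaluating that policy gives a discontinuous value. The following policy is attracted to the better side of the discontinuity, and it jumps where the attraction ceases to pay. The defect thus moves back along the chain, one link per iteration, and loses only a bounded factor in size.

### 3.2 Main Results

**Theorem 3.1:** Let Assumptions 1 and 2 hold, and let $\phi'(0,z)>0$ for every $z$. There are an integer $M\ge1$ and constants $\rho\in(0,1)$ and $C$ with the following property. Suppose that there is a chain of length $n$ whose margin at horizon $Mn$ is $\Delta>0$. If
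$$0<\epsilon\le\rho^n\Delta^4\qquad\text{and}\qquad \mu+h^2+\tau\le\rho^n\epsilon^2,$$
then every run satisfies
$$\rho^j\epsilon^2\le \mathrm{FPE}_j\le C\epsilon^2,\qquad j=1,\dots,n .$$

The theorem covers the constrained problem itself, $\mu=0$, as well as weak barriers and fine grids. Under its hypotheses, $n$ iterations give an error of exact order $\epsilon^2$, in place of the Newton order $\epsilon^{2^n}$.

**Theorem 3.2:** Let Assumptions 1 and 2 hold, and let $h=\tau=0$. There is a constant $B$, independent of $\mu\in(0,1]$, with the following property. If $|\epsilon|\le\sqrt\mu/(2B)$, every improvement step is a strictly concave problem with a unique solution, and
$$\mathrm{FPE}_n\le\mu\left(\frac{B|\epsilon|}{\sqrt\mu}\right)^{2^n},\qquad n\ge1 .$$

The next result provides models with chains of every length.

**Proposition 3.3:** Let the shocks be independent and identically distributed with positive probabilities. Let $0<b\le1/30$ and
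$$u(k,y,z)=t_zy-\tfrac{1-b}2y^2-\tfrac b2(y-k)^2 .$$
Consider the vectors $t\in\mathbb R^Z$ whose entries meet every open subinterval of $[-1,2]$ of length $b/2$. They form an open set, which is nonempty when $Z$ is large enough. For almost every such $t$, and every integer $M\ge1$, there is $a\in(0,1)$ such that, for every $n$, some chain of length $n$ has margin at least $a^n$ at horizon $Mn$.

**Corollary 3.4:** In the setting of Theorem 3.1, suppose that there are chains of every length $n$ with $\Delta\ge a^n$ for a fixed $a\in(0,1)$, as in Proposition 3.3. Fix any $\epsilon_0>0$. For every sufficiently small accuracy $\mathrm{tol}>0$ there is $\epsilon\in(0,\epsilon_0]$ such that every run with $\nu\le\mathrm{tol}$ needs at least $c_a\ln(1/\mathrm{tol})$ iterations to reach $\mathrm{FPE}\le\mathrm{tol}$. The constant $c_a>0$ does not depend on $\epsilon_0$ or $\mathrm{tol}$.

*Proof:* Let $n$ be the largest integer with $(\rho^3a^8)^n>\mathrm{tol}$. Apply Theorem 3.1 with $\epsilon=(\rho a^4)^n$. ■

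This is the order of the usual upper bound for Value Function Iteration. In particular, with $\mu+\tau\le h^2$, reaching accuracy $2h^2$ in these models takes at least a multiple of $\ln(1/h)$ iterations in the worst case.

**Remark 1:** Theorem 3.2 gives $\mathrm{FPE}_n\le4B^22^{-2^n}\epsilon^2$ for $|\epsilon|\le\sqrt\mu/(2B)$. If Theorem 3.1 applies for every $n$, this range can be enlarged by at most a constant factor as $\mu\to0$. Indeed, take any sequence with $\omega_n^{1/n}\to0$, and fix $n$ with $\omega_n<\rho^n$. The estimate $\mathrm{FPE}_n\le\omega_n\epsilon^2$ then fails for every run with
$$\rho^{-n/2}\sqrt\nu\le\epsilon\le\rho^n\Delta^4 .$$

**Remark 2:** Suppose that Theorem 3.1 applies with $n=2$, and take $\tau=0$ and $\epsilon^2=(\mu+h^2)/\rho^2$, with $\mu+h^2$ small and positive. Then $\mathrm{FPE}_1$ and $\mathrm{FPE}_2$ both have order $\mu+h^2$. Any estimate $\mathrm{FPE}_{j+1}\le L\,\mathrm{FPE}_j^{\,q}$ with fixed $q>1$ must therefore have $L$ at least a multiple of $(\mu+h^2)^{1-q}$. For $q=1.5$ and $\mu\le h^2$, this gives $L\ge c/h$. The factor $1/h$ in the inequality of Santos and Rust, which is (A.5) in Pierri, thus has the best possible order.

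## 4. Conclusions

In the models studied here, the barrier affects the speed of PFI as well as the interiority of its maximizers. With exact computation, a weight that is large relative to $\epsilon^2$ preserves the concavity of each maximization and gives quadratic convergence. If a chain with positive margin exists and the weight is small relative to $\epsilon^2$, even a linear error in the guess can produce a persistent jump in the policy.

The results have three limits. First, Corollary 3.4 is a worst-case statement, in which the guess depends on the target accuracy. It does not show that one fixed run converges linearly forever, and it is compatible with small iteration counts in practice. Second, Theorem 3.2 does not cover interpolation. Third, several endogenous states and state-dependent constraints, such as irreversible investment, are outside the assumptions.

## References

Araujo, A. and Scheinkman, J. A. "Smoothness, Comparative Dynamics, and the Turnpike Property", Econometrica, 1977, 45, 601-620.

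Bertsekas, D. P. "Model Predictive Control and Reinforcement Learning: A Unified Framework Based on Dynamic Programming", arXiv:2406.00592, 2024.

Blake, A. and Zisserman, A. "Visual Reconstruction", MIT Press, 1987.

Bokanowski, O., Maroso, S. and Zidani, H. "Some Convergence Results for Howard's Algorithm", SIAM J. Numerical Analysis, 2009, 47, 3001-3026.

Cho, N. and Kim, Y. "Policy Iteration for Stationary Discounted Hamilton-Jacobi-Bellman Equations: A Viscosity Approach", arXiv:2604.10191, 2026.

Falconer, K. J. "The Hausdorff Dimension of Self-Affine Fractals", Math. Proc. Cambridge Philosophical Society, 1988, 103, 339-350.

Gargiani, M., Zanelli, A., Liao-McPherson, D., Summers, T. and Lygeros, J. "Dynamic Programming Through the Lens of Semismooth Newton-Type Methods", arXiv:2203.08678, 2022.

Gomes, D. A., Guo, X., Kim, Y., Tran, H. V. and Zhang, Y. P. "Newton's Method and Policy Iterations for Viscous Hamilton-Jacobi Equations", arXiv:2611.15678, 2026.

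Miao, L. "Global Sobolev Convergence of Howard Iteration for Finite-Horizon Controlled Diffusions", arXiv:2609.15607, 2026.

Pierri, D. "Theoretical Error Bounds for the Value and Policy Function Iteration Algorithms: An Application for Recursive Dynamic Models with Inequality Constraints", Manuscript.

Puterman, M. L. and Brumelle, S. L. "On the Convergence of Policy Iteration in Stationary Dynamic Programming", Mathematics of Operations Research, 1979, 4, 60-69.

Rawat, P. "A Survey of Reinforcement Learning for Economics", arXiv:2603.08956, 2026.

Reisinger, C. and Witte, J. H. "On the Use of Policy Iteration as an Easy Way of Pricing American Options", SIAM J. Financial Mathematics, 2012, 3, 459-478.

Santos, M. S. and Rust, J. "Convergence Properties of Policy Iteration", SIAM J. Control and Optimization, 2004, 42, 2094-2115.

Topkis, D. M. "Minimizing a Submodular Function on a Lattice", Operations Research, 1978, 26, 305-321.

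Wright, S. J. and Orban, D. "Properties of the Log-Barrier Function on Degenerate Nonlinear Programs", Mathematics of Operations Research, 2002, 27, 585-613.

## Appendix

Two elementary facts are used repeatedly.

First, let $G_0,G_1$ be continuous and decreasing on $[0,1]$, and let $G_0$ have slope at most $-\eta<0$. Let $y_0$ maximize $\int_0^yG_0$, and let $y_1$ maximize $\int_0^yG_1+\mu\ln(y(1-y))$, where $\mu\ge0$. The first order conditions give $G_0(y_0)(y_1-y_0)\le0$ and $-G_1(y_1)(y_1-y_0)\le\mu$. Hence $\eta|y_1-y_0|^2\le\|G_1-G_0\|\,|y_1-y_0|+\mu$, and so
$$|y_1-y_0|\le\|G_1-G_0\|/\eta+\sqrt{\mu/\eta}.\tag{A.1}$$

Second, let $f$ be smooth with $\|f''\|\le\underline\eta/2$. For $\alpha\in[0,1]$, let $y_\alpha$ be the unique minimizer of $\Lambda(k,\cdot,z)+\alpha f$. The minimum value is zero at $\alpha=0$, and its derivative in $\alpha$ is $f(y_\alpha)$. Therefore
$$\Lambda(k,y_1,z)=\int_0^1\big[f(y_\alpha)-f(y_1)\big]\,d\alpha .\tag{A.2}$$

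### Proof of Lemma 2.1

Suppose that $V'(k,z)=u_1(k,p(k,z),z)$, where $p$ is nondecreasing and $\lambda$-Lipschitz with values in $[0,1]$. Then $u_2+\beta E_zV'$ has slope at most $-m+\beta b\lambda=-\underline\eta$ in $y$, and slope in $(0,b]$ in $k$. The barrier only adds concavity. The maximizer of $u_\mu+\beta E_zV$ is therefore nondecreasing and Lipschitz with constant $b/\underline\eta=\lambda$. By the envelope theorem, the Bellman operator preserves the assumed form of $V$.

Iterate from $V=u(k,0,z)$. The values converge uniformly to $W_\mu$, and uniform strong concavity makes the maximizers converge uniformly to $g_\mu$. This proves a).

Next, $\|H_\mu-H\|\le\beta b\|g_\mu-g\|$. By (A.1), $\|g_\mu-g\|\le\beta\lambda\|g_\mu-g\|+\sqrt{\mu/\underline\eta}$, which proves b). ■

### Proof of Theorem 3.1

The last $j$ transitions of the chain form a chain whose margin at horizon $Mj$ is at least $\Delta$. It is therefore enough to treat $j=n$. For an integer $N_1$, put
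$$N=N_1n,\qquad M=3N_1+2,\qquad\delta=\beta^N+\epsilon^{1/4}+\sqrt\nu/\epsilon .$$
The hypotheses give $\Delta\ge\epsilon^{1/4}$ and $\delta\le\beta^{N_1n}+2\rho^{n/4}$. No constant below depends on $N_1$ or $\rho$. By choosing these two last, one may assume $\delta\le c_0^n$, with $c_0$ as small as required. The symbol $O_n(x)$ denotes a quantity bounded in absolute value by $C^nx$.

**Part 1: A Priori Bounds**

Take $j=0$ and $y=g_\mu$ in (2). This gives $\ell_0\le C\epsilon|\pi_0-g_\mu|+C\nu$. By (1), $\ell_0\le C\epsilon^2$, and by (3), $\|e_1\|\le C\epsilon^2$.

Let $j\ge1$. Taking $y=\pi_{j-1}$ in (2) and using (3) gives $\ell_j+f_j(\pi_j)\le e_j+C\nu$. Hence $e_{j+1}-e_j\le\beta\sup(e_{j+1}-e_j)+C\nu$. Combining this with (2) at $y=g_\mu$, and with the nonnegativity of the losses, yields
$$-C\nu\le e_j,\qquad e_{j+1}\le e_j+C\nu,\qquad e_{j+1}\le f_j(g_\mu)+C\nu .\tag{A.3}$$
It follows that $\|e_j\|\le C\epsilon^2$ for all $j\ge1$, which is the upper bound in the theorem. By (1), (3) and Lemma 2.1, $\|\pi_j-g\|\le C\epsilon$ for all $j\ge0$.

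The *window* of a state $(k^*,z)$ is the set of $k\in[0,1]$ with $|k-k^*|\le\sqrt\epsilon$, the shock being kept at $z$. If $k$ is a node in this window, then $g_\mu(k,z)$, $\pi_j(k,z)$ and the nodes adjacent to them lie in the windows of the successors. This follows from $\lambda\sqrt\epsilon+C\epsilon\le\sqrt\epsilon$.

**Part 2: Curvature near the Chain**

Call a state *$i$-regular* if every path from it with at most $i$ transitions ends with margin at least $\epsilon^{1/4}$. A *side state* is a successor of $s_0$, or a successor of some $s_j$, $j\geq1$, other than $s_{j-1}$. Side states are $3N$-regular, because $n+1+3N\le Mn$.

The states $s_1,\dots,s_n$ also have margin at least $\epsilon^{1/4}$. Consequently $k_0,\dots,k_{n-1}$ are at distance at least $c\epsilon^{1/4}$ from the bounds. Set $k_{-1}=0$.

Put $\eta=-\partial_yH=-u_{22}-\beta E_zW''$. Almost everywhere, $W''=u_{11}+u_{12}g'$ and $\underline\eta\le\eta\le C$. On the window of a regular state there are two possibilities. Either one constraint binds throughout and $g'=0$, or both are slack throughout. In the second case $g$ is bi-Lipschitz and $g'=u_{12}/\eta$ almost everywhere.

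Suppose that the essential oscillation of $g'$ is at most $\omega$ on the windows of the successors. Then that of $\eta$, for $k$ in the window and $y$ in the successors' window, is at most $C\sqrt\epsilon+\beta b\omega$. That of $g'$ on the window itself is at most $C\sqrt\epsilon+\beta\lambda^2\omega$. By iteration, both oscillations are $O(\delta)$ at $N$-regular states.

For $j<n$, the constraints are slack on the right half-window $(k_j,k_j+\sqrt\epsilon]$ of $s_j$. The policy maps this interval into $(k_{j-1},k_{j-1}+\sqrt\epsilon]$. The same recursion, applied for $j=0,1,\dots$, gives constants $\eta_j\in[\underline\eta,C]$ such that, on these half-windows,
$$\eta=\eta_j+O(\delta),\qquad g'=\gamma_j+O(\delta),\qquad\gamma_j:=u_{12}(k_j,k_{j-1},z_j)/\eta_j\in[c,\lambda].\tag{A.4}$$

**Part 3: The First Iteration**

Apply (A.2) with $f=\beta\epsilon E_z\phi$. By (2) and strong convexity, $\pi_0=y_1+O(\sqrt\nu)$. Since $\pi_0$ minimizes $\Lambda+f$ to within $C\nu$ and $|f'|\le C\epsilon$, it follows that $\ell_0=\Lambda(k,y_1)+O(\epsilon\sqrt\nu)$.

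By (A.1) and Lemma 2.1, replacing $\mu$ by zero moves each $y_\alpha$ by $O(\sqrt\mu)$. Thus, by (A.2), $\ell_0$ can be computed with $\mu=h=\tau=0$, at a cost of $O(\delta\epsilon^2)$.

Consider the window of an $N$-regular state. If a constraint binds, its multiplier is at least $c\epsilon^{1/4}$, so the choice is unchanged and the loss is zero. If both constraints are slack, the loss is $(f')^2/(2\eta)+O(\delta\epsilon^2)$, where $f'/\epsilon$ and $\eta$ are constant up to $O(\delta)$. In both cases $\ell_0$ has oscillation $O(\delta\epsilon^2)$ on the window.

On the window of $s_0$, put $L_{-1}=\beta\epsilon E_{z_0}\phi'(0)/\eta_0>0$. For $k\le k_0$ the choice remains zero. For $k>k_0$, the first order condition and (A.4) give the choice $(g-L_{-1})_++O(\delta\epsilon)$. Hence
$$\ell_0=\tfrac12\eta_0\min\{g,L_{-1}\}^2+O(\delta\epsilon^2).\tag{A.5}$$

**Part 4: The Error away from the Chain**

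By (3), the oscillation of $e_1$ on an $N$-regular window is at most $C\delta\epsilon^2$ plus $\beta$ times its largest oscillation on the successors' windows. Since $\|e_1\|\le C\epsilon^2$, this oscillation is $O(\delta\epsilon^2)$ at $(2N-1)$-regular states.

Taking $y=g_\mu$ in (2) now gives $\ell_1=O(\delta\epsilon^2)$ on the windows of $2N$-regular states and of $s_0$. Iterating (3) gives $e_2=O(\delta\epsilon^2)$ on the windows of the side states, and then on that of $s_0$.

By (A.3), $e_j=O_n(\delta\epsilon^2)$ on the windows of the side states for $2\le j\le n+1$. The last inequality in (A.3) shows, by induction, that $e_{j+2}=O_n(\delta\epsilon^2)$ on the window of $s_j$ for $j<n$. By (3), on that window,
$$e_{j+1}=\ell_j+\text{constant}+O_n(\delta\epsilon^2),$$
where the constant is needed only for $j=0$. Therefore, for $1\le j<n$,
$$f_j(y,z_j)=\text{constant}+\beta p_j\,I\ell_{j-1}(y,z_{j-1})+O_n(\delta\epsilon^2),\tag{A.6}$$
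whenever the nodes adjacent to $y$ lie in the window of $s_{j-1}$.

**Part 5: Rescaling**

For $0\le j<n$ let $L_j=L_{j-1}/\gamma_j$. Then $c\epsilon\le L_j\le C^n\epsilon<\sqrt\epsilon/3$. At $s_j$, write the state as $k_j+L_jx$ and the choice as $k_{j-1}+L_{j-1}y$, and divide payoffs by $\eta_jL_{j-1}^2$. Let $\Lambda_j(x,y)$ and $Y_j(x)$ denote $\Lambda$ and $\pi_j$ in these units.

Set $\theta_j=\beta p_j\eta_{j-1}\gamma_{j-1}^2/\eta_j$ for $1\le j<n$. Then $c\le\theta_j\le\beta p_j\lambda^2\le1/8$. Set also $\theta_n=1/8$. Define the nonnegative functions
$$F_1(y)=\tfrac12\theta_1\min\{y_+,1\}^2,\qquad F_{j+1}=\theta_{j+1}\,I\big[\Lambda_j(\cdot,Y_j(\cdot))\big].$$

There is $\delta'=C^n\delta$, larger than the rescaled mesh, such that the following hold for $1\le j<n$ and all nodes $x,x'$ within one mesh of $[0,2]$.

**(R1)** For $y\in[0,2]$, $|\Lambda_j(x,y)-\frac12(y-x)^2|\le\delta'$. For every feasible $y$, $\Lambda_j(x,y)\ge\frac12(\bar y-x)^2-\delta'$, where $\bar y$ is the projection of $y$ on $[0,2]$.

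**(R2)** $\Lambda_j(x,Y_j(x))+F_j(Y_j(x))\le\Lambda_j(x,y)+F_j(y)+\delta'$ for all $y\in[0,2]$.

**(R3)** $(x-x')(Y_j(x)-Y_j(x'))\ge-\delta'^2$.

To obtain (R1), note that the derivative of the barrier is $O(\mu\epsilon^{-1/4})=O(\sqrt\mu)$ on the window of $s_{j-1}$. So $\partial_y\Lambda=-H+O(\sqrt\mu)$ there. Integrate from $g_\mu=g+O(\sqrt\mu)$ and use (A.4). The bound outside $[0,2]$ holds because $\Lambda_j(x,\cdot)$ is convex and nonnegative, with its zero at $x+O(\delta)$.

Property (R2) follows from (2), (A.5) and (A.6). For (R3), write (2) at each of the two nodes, with the choice made at the other as competitor. Add the two inequalities and use $u_{12}\ge c$.

**Part 6: The Jump Reproduces Itself**

Say that $F\ge0$ has a *tooth* with root $y_0$, edge $y_1$, width $w=|y_1-y_0|$, curvature $\theta$ and tolerance $\xi$ if the following holds. The segment from $y_0$ to $y_0+\frac32(y_1-y_0)$ lies in $[0,2]$, and $\hat F(y)=w^{-2}F(y_0+y(y_1-y_0))$ satisfies:

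**(T1)** $\hat F(y)\ge\frac\theta2y^2-\xi$ on $[0,1-\xi]$, and $\hat F(y)\le\frac\theta2y^2+\xi$ on $[\frac59,1-\xi]$.

**(T2)** $\kappa:=\inf_{|y-1|\le\xi}\hat F(y)\le\theta/8$, and $\hat F(y)\ge\kappa-\frac\theta2(y-1)-\xi$ on $[1+\xi,\frac32]$.

These properties persist if $\xi$ is increased.

**Claim:** Let $2\le j<n$. Suppose that $F_j$ has a tooth with curvature $\theta\in[c,1/8]$ and a sufficiently small tolerance $\xi\ge\delta'/w^2$. Then $F_{j+1}$ has a tooth with curvature $\theta_{j+1}$, width at least $cw$ and tolerance $C\xi$.

*Proof:* Use the coordinates of the tooth for both $x$ and $y$, and drop the index $j$. Put $\sigma^2=\theta/(1+\theta)$, so that $c\le\sigma\le1/3$ and $\theta\le\frac98\sigma^2$.

Consider a node $x=1-t$ with $\sigma/4\le t\le1/3$. Let $J(y)=\Lambda(x,y)+\hat F(y)$, and let $\hat y$ be the projection of $y$ on $[0,\frac32]$.

For $y<1-\xi$, properties (R1), (T1) and $F\ge0$ give
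$$J(y)\ge\tfrac12\sigma^2x^2+\tfrac12\big(\hat y-(1-\sigma^2)x\big)^2-C\xi .$$
The value $\frac12\sigma^2x^2$ is attained up to $C\xi$ at $y=(1-\sigma^2)x$, which lies in $[\frac{16}{27},1-\xi]$.

For $y\ge1-\xi$, properties (R1), (T2) and $F\ge0$, together with $t-\theta/2\ge\sigma/16$, give
$$J(y)\ge\tfrac12t^2+\kappa+\tfrac\sigma{16}|\hat y-1|-C\xi .$$
The value $\frac12t^2+\kappa$ is attained up to $C\xi$ at some $y$ with $|y-1|\le\xi$.

The difference $\frac12t^2+\kappa-\frac12\sigma^2(1-t)^2$ has derivative at least $\sigma^2$ on $[0,1]$. It is negative at $0$ and nonnegative at $1/4$, so it has a unique zero $t^*\in(0,1/4]$. Since $2\kappa\le\frac9{32}\sigma^2\le\frac12\sigma^2(1-t^*)^2$,
$$\frac\sigma{\sqrt2}\le\frac{t^*}{1-t^*}\le\sigma,\qquad\text{and in particular}\quad t^*>\frac\sigma2 .$$
By (R2), it follows that
$$Y=1+O(\xi)\quad\text{for }\tfrac12t^*\le t\le t^*-C\xi,$$
$$Y=(1-\sigma^2)(1-t)+O(\sqrt\xi)\quad\text{for }t^*+C\xi\le t\le\tfrac13 .$$

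Take $1$ as the new root and $1-t^*$ as the new edge. The new width is $t^*w\ge cw$, and the new segment lies inside the old one. Pass to the new coordinates, and let $\zeta$ be a sufficiently large constant multiple of $\xi$. The mesh is at most $\zeta/2$, and at the nodes
$$|Y|\le\zeta\ \text{ on }[\tfrac12,1-\zeta],\qquad Y=1+r+O(\sqrt\zeta)\ \text{ on }[1+\zeta,1+3\zeta].$$
Here $r=\sigma^2(1-t^*)/t^*\in[\sigma,\sqrt2/3]$. Moreover, (R3) gives
$$Y(x)\ge Y(x')-\zeta\quad\text{whenever }x\ge x'+\zeta.\tag{A.7}$$

By (R1), the loss $\Lambda(x,Y(x))$ equals $\frac12x^2+O(\zeta)$ on $[\frac12,1-\zeta]$. For $x\le\frac12$, (A.7) gives $Y\le2\zeta$, so the loss is at least $\frac12x_+^2-C\zeta$. Interpolating proves (T1).

For (T2), let $x'$ be a node adjacent to $1+2\zeta$ at which the loss is largest, and put $r'=Y(x')-x'$. Since $\sqrt2/3<0.48$, small $\xi$ ensures $0\le r'\le0.48$. The new infimum therefore satisfies
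$$\kappa_{\rm new}\le\tfrac12\theta_{j+1}r'^2+C\zeta\le\theta_{j+1}/8 .$$
At nodes $x\in[1+4\zeta,\frac32+\zeta]$, (A.7) gives $Y(x)\ge1+r'$. The loss there is at least
$$\tfrac12\big(r'-(x-1)\big)_+^2-C\zeta\ \ge\ \tfrac12r'^2-\tfrac12(x-1)-C\zeta .$$
Multiplying by $\theta_{j+1}$ and interpolating proves (T2). ■

**Part 7: The First Jump and the Lower Bound**

Let $n\ge2$ and $\sigma^2=\theta_1/(1+\theta_1)$. Since $F_1(y)=F_1(\bar y)$, properties (R1) and (R2) show that $\bar Y_1(x)$ minimizes, to within $3\delta'$, the function
$$\min\Big\{\tfrac12(y-x)^2+\tfrac12\theta_1y^2,\ \ \tfrac12(y-x)^2+\tfrac12\theta_1\Big\},\qquad y\in[0,2].$$
They also show that $\Lambda_1(x,Y_1)=\frac12(\bar Y_1-x)^2+O(\delta')$.

The first parabola has minimum $\frac12\sigma^2x^2$, attained at $(1-\sigma^2)x$. The second has minimum $\frac12\theta_1$, attained at $x$. The two minima cross at $x^*=\sqrt{1+\theta_1}<4/3$. Hence the loss is $\frac12\sigma^4x^2+O(\sqrt{\delta'})$ for $x\le x^*-C\delta'$, and it is $O(\delta')$ for $x\ge x^*+C\delta'$.

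Thus $F_2$ has a tooth with root $0$, edge $x^*$, curvature $\theta_2\sigma^4$ and tolerance $C\sqrt{\delta'}$. Apply the Claim repeatedly, enlarging its constant so that the condition $\xi\ge\delta'/w^2$ is preserved. The tolerances stay below $C^n\sqrt{\delta'}$, which is sufficiently small when $c_0$ is small. So $F_n$ has a tooth of width at least $c^n$.

By (T1) at $y=3/4$, and after returning to the original units, some node has $\ell_{n-1}\ge c^n\epsilon^2$. For $n=1$ the same conclusion follows directly from (A.5). By (3) and (A.3),
$$\mathrm{FPE}_n\ge c^n\epsilon^2-C\nu\ge\rho^n\epsilon^2$$
once $\rho$ is small enough. ■■

### Proof of Theorem 3.2

**Part 1: The Barrier in the Complex Plane**

Fix $A\ge\|u_{11}\|+\|u_{22}\|$, and put $\mu'=\mu/A$. Let $\Pi:\mathbb R\to(0,1)$ be the inverse of
$$\psi(y)=y-\frac{\mu'}y+\frac{\mu'}{1-y}.$$
Since $\psi'=1+\mu'/y^2+\mu'/(1-y)^2$, the map $\Pi$ is 1-Lipschitz.

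Fix a small $\kappa\in(0,1/2)$. There is $c_\kappa>0$ with the following property. If $y_0\in(0,1)$ and $d=\min\{y_0,1-y_0\}$, then $|\psi'(y)/\psi'(y_0)-1|\le\kappa$ on the complex disc $|y-y_0|\le c_\kappa d$. Hence $\psi$ is injective on that disc. Its image contains the disc about $\psi(y_0)$ of radius
$$\tfrac12c_\kappa d\,\psi'(y_0)\ge\tfrac12c_\kappa(d+\mu'/d)\ge c_\kappa\sqrt{\mu'} .$$
The local inverses agree on the real axis, and therefore on their overlaps. Thus $\Pi$ extends holomorphically to the strip $|\operatorname{Im}x|<c_\kappa\sqrt{\mu'}$, with $|\Pi'|\le1/(1-\kappa)$.

**Part 2: Analyticity of the Barrier Policy**

Fix $\bar\lambda\in(\lambda,1)$, so that $m\bar\lambda>b(1+\beta\bar\lambda^2)$. Let $\Omega_r$ be the complex $r$-neighborhood of $[0,1]$. Take $r=c\sqrt\mu$, with $c$ small enough that $u$ and $\phi$ extend holomorphically and $2r<c_\kappa\sqrt{\mu'}$.

For a policy $p$, and with $y=p(k,z)$, define
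$$\mathcal Sp=\Pi(X_p),\qquad X_p(k,z)=y+\frac1A\Big[u_2(k,y,z)+\beta\sum_{z'}Q(z',z)\,u_1(y,p(y,z'),z')\Big].$$
The first order condition says that $\mathcal Sg_\mu=g_\mu$. For real $\bar\lambda$-Lipschitz policies $p$ and $q$,
$$\|\mathcal Sp-\mathcal Sq\|\le\Big(1-\frac{m-\beta b(1+\bar\lambda)}A\Big)\|p-q\|,$$
and the factor is less than one.

Suppose now that $p$ is holomorphic on $\Omega_r$, maps $[0,1]$ into itself, and satisfies $|p'|\le\bar\lambda$. Then $p(\Omega_r)\subset\Omega_{\bar\lambda r}$, and
$$|X_p'|\le\bar\lambda-\frac{m\bar\lambda-b(1+\beta\bar\lambda^2)}A+O(r).$$
Choose $\kappa$, and then $c$, so small that the right side is at most $(1-\kappa)\bar\lambda$. Then $|\operatorname{Im}X_p|\le r$, and $\mathcal Sp$ has the same three properties as $p$.

The iterates of $\mathcal S$ from $p\equiv1/2$ converge to $g_\mu$ on $[0,1]$. By Vitali's theorem, $g_\mu$ has those properties too. Consequently $H_\mu$ is holomorphic on $\Omega_r\times\Omega_r$, and
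$$|1+A^{-1}\partial_yH_\mu|\le1-A^{-1}(m-\beta b\bar\lambda)+O(r).\tag{A.8}$$

**Part 3: Bound of the Fixed Point Error**

Put $\gamma=(1-\bar\lambda)/3$. For an error $e$ that is holomorphic on $\Omega_{(1-\gamma)r}$ and real on $[0,1]$, let $D(e)$ be the supremum of $|e'|$ over that domain and over $z$. Suppose that $D=D(e_j)\le c'r$, and let $f=\beta E_ze_j$. Cauchy's estimate gives $|f''|\le c'/\gamma$ on $\Omega_{(1-2\gamma)r}$.

For $k\in\Omega_r$ and $\alpha\in[0,1]$, consider the map
$$y\mapsto\Pi\Big(y+A^{-1}\big[H_\mu(k,y,z)-\alpha f'(y)\big]\Big)$$
on the disc $|y-g_\mu(k,z)|\le\gamma r$. This disc lies in $\Omega_{(1-2\gamma)r}$. If $\kappa$, $c$ and $c'$ are small, the argument of $\Pi$ has imaginary part at most $2r$ in absolute value. By (A.8), the map has a Lipschitz constant below one, uniformly in $\mu$.

The map moves the center by at most $CD$. For small $c'$ it therefore preserves the disc and has a fixed point $y_\alpha(k,z)$ with $|y_\alpha-g_\mu|\le CD$. As a uniform limit of iterates, $y_\alpha$ is holomorphic in $k$ and continuous in $\alpha$.

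Take $c'/\gamma\le\underline\eta/2$. For $k\in[0,1]$, the function $\Lambda+\alpha f$ is then strictly convex, and $y_\alpha$ solves its first order condition. So the improvement step is strictly concave, and $\pi_j=y_1$. Formula (A.2) extends $\ell_j$ holomorphically to $\Omega_r$, with $|\ell_j|\le CD^2$.

The policy $\pi_j$ maps $\Omega_r$ into itself, and $e_{j+1}$ is the expected discounted sum of $\ell_j$ along $\pi_j$. Hence $e_{j+1}$ is holomorphic on $\Omega_r$, and
$$\sup_{\Omega_r}|e_{j+1}|\le CD(e_j)^2,\qquad D(e_{j+1})\le\frac{C_1}{\sqrt\mu}D(e_j)^2 ,$$
the second bound by Cauchy's estimate.

Finally, $D(e_0)\le C|\epsilon|$. If $|\epsilon|/\sqrt\mu$ is small, the condition $D(e_j)\le c'r$ holds for every $j$ by induction, and
$$\frac{C_1D(e_j)}{\sqrt\mu}\le\Big(\frac{C_1C|\epsilon|}{\sqrt\mu}\Big)^{2^j}.$$
Together with $\mathrm{FPE}_n\le CD(e_{n-1})^2$, this proves the theorem for a sufficiently large $B$. ■■

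### Proof of Proposition 3.3

**Part 1: Existence of Chains**

Assumptions 1 and 2 hold with $m=1+\beta b$, $\lambda\le b$ and $\underline\eta\ge1$. Here
$$H(k,y,z)=t_z+bk-y+R(y),\qquad R(y)=\beta b\,E[g(y,z')-y].$$
The function $R$ is $b$-Lipschitz, and $|R|\le b$. By the condition on $t$, each $y\in[0,1]$ admits a shock $z$ and a point $k\in(\frac14,\frac34)$ with $H(k,y,z)=0$. Start with $y=0$ to obtain $s_0$, take $y=k_0$ to obtain $s_1$, and continue. Since $\beta\lambda^2<1/8$, this gives chains of every length.

**Part 2: Transversality**

For a finite word $w$ of shocks, define
$$G_\emptyset=\tilde G_\emptyset=k,\qquad G_{wz}=g(G_w,z),\qquad\tilde G_{wz}=t_z+bG_w+R(G_{wz}).$$
By the first order condition, $G_{wz}$ is the projection of $\tilde G_{wz}$ on $[0,1]$. Also, $H(G_w,y,z)=\tilde G_{wz}-y+R(y)-R(G_{wz})$. The margin of $(G_w,z)$ is therefore at least $(1-b)\operatorname{dist}(\tilde G_{wz},\{0,1\})$.

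By (A.1), $g$ is $(1-b)^{-1}$-Lipschitz in $t$ in the supremum norm. Induction shows that every $G_w$ is 2-Lipschitz in $(k,t)$. Hence $\tilde G_{wz}-t_z$ is $6b$-Lipschitz in $(k,t)$. Regard the empty word as having its own last letter, whose coordinate is $k$.

Take a nonempty word $w$, words $v,v'$ with different last letters, and $y\in\{0,1\}$. Put
$$\Psi(k,t)=\big(\tilde G_w,\ \tilde G_{v'}-\tilde G_v-y\big).$$
Vary only two coordinates: that of the last letter of $w$, and a different one belonging to the last letter of $v$ or $v'$. In these coordinates, $\Psi$ is a linear map whose inverse has norm at most 2, plus a $12b$-Lipschitz map. It therefore multiplies distances by at least $\frac12-12b\ge\frac1{10}$.

By Fubini's theorem, with $t$ restricted to a bounded box, the set $\{|\Psi|\le3\zeta\}$ has measure $O(\zeta^2)$. If $|\Psi(k,t)|\le\zeta<1$ for one $k\in[0,1]$, then $|\Psi|\le3\zeta$ on an interval of $k$ of length $\zeta$. The set of $t$ in the box admitting such a $k$ thus has measure $O(\zeta)$.

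There are at most $2(|Z|+1)^{3T}$ maps $\Psi$ built from words of length at most $T$. Apply the Borel-Cantelli lemma with $\zeta=(|Z|+1)^{-4T}$, and note that the bound for one $T$ covers all shorter words. For almost every $t$, there is then $a_0\in(0,1/4)$ such that
$$|\Psi(k,t)|\ge a_0^T\tag{A.9}$$
for every $T\geq 1$, every $k\in[0,1]$ and all admissible words of length at most $T$.

**Part 3: Bound of the Margin**

Let $k=k_n$, $T=Mn+1$ and $w=z_n\cdots z_0$, so that $\tilde G_w=0$. Let $w'\ne w$ be a nonempty word of length at most $T$. If the last letters of $w$ and $w'$ differ, (A.9) gives $\operatorname{dist}(\tilde G_{w'},\{0,1\})\ge a_0^T$.

If the last letters agree, then $|\tilde G_{w'}|\le2b$, so only closeness to zero matters. Suppose that $|\tilde G_{w'}|<(a_0b/2)^T$. The map $k\mapsto t_z+bk+R(g(k,z))$ has slope at least $b/2$. After a common last letter is removed, the values of $G$ for the two shortened words therefore differ by at most $2/b$ times the previous difference of $\tilde G$.

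This difference stays below $1/4$, and the value on the chain lies in $(\frac14,\frac34)$. So $G=\tilde G$ for both shortened words, and the step can be repeated. It ends with words $v,v'$ whose last letters differ and which satisfy $|\tilde G_{v'}-\tilde G_v|<a_0^T$. This contradicts (A.9).

The margin of the chain at horizon $Mn$ is therefore at least $(1-b)(a_0b/2)^{Mn+1}$, which is at least $a^n$ for a suitable $a>0$. ■■
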